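\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ws}{\mathbf{w}^*}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\dl}{\boldsymbol{\delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\A}{\mathbf{A}}
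\newcommand{\HH}{\mathbf{H}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Step Decay Without the Dimension Factor, and Beyond Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ge, Kakade, Kidambi and Netrapalli (2019) proved that, for streaming least squares, the final iterate of stochastic gradient descent (SGD) with the Step Decay schedule has excess risk $O((dR^2\norm{\w_0-\ws}^2+\sigma^2d)\log T/T)$, however ill conditioned the problem is. They asked whether the dimension $d$ must multiply the initial error, and left open the extension to other smooth convex objectives.

First, we remove the factor $d$, for the same algorithm and under the same assumptions. Lengthening the first and last phases of the schedule then gives the optimal bias $R^2\norm{\w_0-\ws}^2/T$. On strongly convex problems it also gives a variance with no $\log T$ factor, without knowledge of the strong convexity parameter. Second, and this is our main result, the loss need not be quadratic. For even, smooth, convex regression losses with bounded covariates and symmetric, locally regular noise, the final iterate of plain SGD has excess risk $O((R^2\norm{\w_0-\ws}^2+\sigma^2d)\log T/T)$. The constant depends only on the loss and the noise, and no term depends on a condition number. This covers Huber regression with noise that has no moments, where the condition-number-free rate previously available for SGD was $1/\sqrt T$. Finally, we show that without symmetry the same procedure can have excess risk $\Omega(1/\log^4T)$ in two dimensions.
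\end{abstract}

\section{Introduction}

SGD is usually run with a stepsize that is lowered in stages, and its last iterate is the output. \citet{Ge19} explained the success of this practice for least squares regression. They showed that polynomially decaying stepsizes leave the final iterate far from the minimax rate $\sigma^2d/T$. Halving the stepsize every $T/\log T$ steps, which is the \emph{Step Decay} schedule, brings the variance within a factor $\log T$ of that rate, with or without strong convexity. This paper concerns two limitations of their theorem.

\textbf{The initial error:} Without strong convexity, their bias term is $dR^2\norm{\w_0-\ws}^2\log T/T$, where $R$ is the scale of the covariates. Averaged SGD achieves $R^2\norm{\w_0-\ws}^2/T$ \citep{BM13}. Whether the extra dimension factor is necessary is posed as an open question in Section 3.2 of \citet{Ge19}.

\textbf{The loss:} Their proof treats each eigendirection of a fixed Hessian separately. For other losses the directions interact. Large stepsizes, which are needed to learn the flat directions, cause large fluctuations in the steep ones, and the nonlinearity passes these fluctuations on to the flat directions. The later, smaller stepsizes cannot repair the damage. Existing $1/T$ bounds for plain SGD on non-quadratic losses control this effect through the smallest eigenvalue of the Hessian. So we ask:

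\begin{quote}
\emph{Can the final iterate of plain SGD attain a near minimax rate, uniformly over all condition numbers, on a loss that is not quadratic?}
\end{quote}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|}
\hline
Problem & Earlier bound & This work\\ \hline
Least squares & $(dR^2B^2+\sigma^2d)\frac{\log T}{T}$ & $\frac{R^2B^2}{T}+\frac{\sigma^2d\log T}{T}$\\ \hline
Strongly convex least squares & $e^{-\frac{T}{2\kappa\log T\log\kappa}}\Delta_0+\frac{\sigma^2d\log T}{T}$ & $e^{-\frac{T}{32\kappa}}\Delta_0+\frac{\sigma^2d\min\{\log T,\,h(\log\kappa)\}}{T}$\\ \hline
Symmetric losses (e.g., Huber) & $\frac{R^2B^2}{T}+\frac{\sigma RB}{\sqrt T}$ & $(R^2B^2+\sigma^2d)\frac{\log T}{T}$\\ \hline
\end{tabular}
\caption{Final iterate bounds, up to constants, for schedules that do not use the strong convexity parameter. Here $B=\norm{\w_0-\ws}$, $\Delta_0=f(\w_0)-f(\ws)$, and $h(\log\kappa)$ grows like $\log\kappa\,(\log\log\kappa)^2$. The first two earlier bounds are from \citet{Ge19}. The third is the generic rate for smooth convex problems \citep[see][]{LZ24}. In the last row the parameter $\nu$ of Section~\ref{sec:setup} is treated as a constant.}
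\label{tab:main}
\end{table}

\paragraph{Our contributions:} Table~\ref{tab:main} summarizes the bounds.
\begin{itemize}
\item \emph{Dimension-free bias for least squares} (Theorem~\ref{thm:ls}). The factor $d$ can be deleted from the bias of Step Decay. With unequal phase lengths that depend only on $T$, the logarithms in both bias terms of \citet{Ge19} disappear too, and every fixed strongly convex problem is solved at rate $O(1/T)$.
\item \emph{Near optimality for symmetric losses} (Theorem~\ref{thm:main}). The same schedule, started from a stepsize smaller by a factor of order $\log T$, attains the rate $\log T/T$ for a class of convex losses that includes the Huber loss. The covariates may have any bounded distribution. The noise may be heteroscedastic, and for the Huber loss its tails are unrestricted.
\item \emph{Symmetry cannot be dropped} (Proposition~\ref{prop:asym}). If all the other assumptions are kept, the error can be $\Omega(1/\log^4T)$.
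\end{itemize}

\paragraph{Related work:}
\emph{Final iterate for least squares.} \citet{Wu22} prove spectrum-dependent bounds for Step Decay. They need a stronger fourth moment condition than \citet{Ge19}, and their bias bound carries additional logarithms. \citet{Pan22} show that the factor $\log T$ is real for phases of equal length, and improve on it when the spectrum is known. \citet{Li26} and \citet{CBS26} obtain rates without logarithms under power-law spectra, for hypercontractive and for discretely distributed features respectively. For noiseless problems with a constant stepsize, \citet{DD26} prove the dimension-free rate $1/T$, improving on \citet{Varre21}; see also \citet{Attia25} and \citet{SK26}.

\emph{Fast rates for other losses.} \citet{Bach14} obtains a $1/T$ rate for averaged SGD that scales inversely with the smallest eigenvalue of the Hessian at the optimum. \citet{BM13} avoid that eigenvalue for logistic regression by replacing SGD with a method based on local quadratic models. The result closest to Theorem~\ref{thm:main} is that of \citet{PF20}, who analyze averaged SGD on the $\ell_1$ loss. They assume Gaussian covariates, for which the population gradient is a scalar multiple of the least squares gradient, and their bound has a term of order $\mu^{-2}T^{-3/2}$, with $\mu$ the smallest eigenvalue of the covariance. We know of no earlier bound of order $\log T/T$ for plain SGD on such losses that is uniform over bounded designs.

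\emph{Techniques.} Lemma~\ref{lem:forget} is a perturbation-tolerant form of the moving comparator argument for last iterates \citep{ZG25,LZ24,Attia25}. We phrase it through Moreau envelopes, which \citet{DD19} and \citet{OPW26} also use as potentials. The energy inequality in Lemma~\ref{lem:conc} is a nonlinear version of the $H^\infty$ property of least mean squares \citep{HSK96}. Concentration of stochastic approximation through Lipschitz dependence on the noise appears in \citet{FM12}; see also \citet{MG23}. Comparing runs phase by phase is in the spirit of the localization of \citet{FKT20}. The stepsize-dependent drift behind Proposition~\ref{prop:asym} is studied by \citet{DDB20}.

\paragraph{Paper organization:} Section~\ref{sec:setup} gives the assumptions and the algorithm, Section~\ref{sec:main} the results, and Section~\ref{sec:conc} what remains open. All proofs are in the appendix.

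\section{Problem Setup}\label{sec:setup}

\textbf{Notation:} Vectors and matrices are in boldface, $\norm{\qq}_\A^2=\qq^\top\A\qq$, and $\log$ is the natural logarithm. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

We observe i.i.d.\ pairs $(\x_t,y_t)\in\R^d\times\R$ with $y=\ip{\ws}{\x}+\epsilon$. For a convex loss $\phi:\R\to\R$ with $1$-Lipschitz derivative, the objective and the SGD update from a deterministic $\w_0$ are
\begin{equation}\label{eq:sgd}
f(\w)=\E\big[\phi(\ip{\w}{\x}-y)-\phi(-\epsilon)\big],\qquad
\w_t=\w_{t-1}-\eta_t\,\phi'(\ip{\w_{t-1}}{\x_t}-y_t)\,\x_t .
\end{equation}
Subtracting $\phi(-\epsilon)$ keeps $f$ finite under heavy tails. Let $\HH=\E[\x\x^\top]$ and $\mu=\lambda_{\min}(\HH)$.

\textbf{Least squares.} Here $\phi(v)=v^2/2$, and we use exactly the assumptions of \citet{Ge19}:
\begin{equation}\label{eq:ls}
\E[\epsilon\x]=0,\qquad \E[\epsilon^2\x\x^\top]\preceq\sigma^2\HH,\qquad \E[\norm{\x}^2\x\x^\top]\preceq R^2\HH .
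\end{equation}
If $\mu>0$, the condition number is $\kappa=R^2/\mu$.

\textbf{Symmetric losses.} Here $\norm{\x}\le R$ almost surely. We write $\epsilon=Q_\x(z)$, where $z$ is a standard Gaussian independent of $\x$. Every conditional noise law has such a representation. Put
\[
g_\x(u,z)=\phi'(u-Q_\x(z)),\qquad \psi_\x(u)=\E_z\,g_\x(u,z).
\]
We assume that there are $\sigma,a,r>0$ such that the following hold for every $\x$.
\begin{itemize}
\item[(S1)] \emph{Symmetry.} The function $\phi$ is even and $Q_\x$ is odd.
\item[(S2)] \emph{Noise level.} For $u,u'\in[-r,r]$ and $z,z'\in\R$, the difference $\Delta=g_\x(u,z)-g_\x(u',z')$ satisfies
\[\Delta^2\le2\Delta\,(u-u')+\sigma^2(z-z')^2 .\]
\item[(S3)] \emph{Local curvature.} On $[-r,r]$ the derivative $\psi_\x'$ exists and is $(a/r)$-Lipschitz, and $a_\x:=\psi_\x'(0)\ge a$.
\end{itemize}
The dimensionless number $\nu=\sigma/(ar)$ measures the nonlinearity. These conditions concern only the scalar loss and the noise, and say nothing about $\HH$. Appendix~\ref{app:examples} verifies them in two cases.
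\begin{itemize}
\item \emph{Any even nonconstant $\phi$ with $N(0,\sigma^2)$ noise.} One can take $a=\E\phi''(\epsilon)$ and $\nu=a^{-2}$.
\item \emph{The Huber loss with arbitrary tails.} Let $\phi'(v)=\max\{-\tau,\min\{v,\tau\}\}$. Suppose that, given $\x$, the noise is symmetric and has a density between $p_0>0$ and $p_1$ on $[-2\tau,2\tau]$. One can take $\sigma=1/p_0$ and $\nu=p_1/(2\tau^2p_0^3)$.
\end{itemize}

\textbf{The algorithm.} Throughout, $T\ge256$ and $N=\lceil\log_2T\rceil$.
\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Algorithm 1: Step Decay with phase weights}\\
\textbf{Input:} $\w_0$, initial stepsize $\gamma$, horizon $T$, weights $\omega_1,\dots,\omega_N>0$ with sum $\Omega$.\\
Set $t_0=0$ and $t_\ell=\lfloor T(\omega_1+\dots+\omega_\ell)/\Omega\rfloor$.\\
For $\ell=1,\dots,N$ and $t_{\ell-1}<t\le t_\ell$, apply \eqref{eq:sgd} with $\eta_t=\gamma_\ell:=\gamma/2^{\ell-1}$.\\
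\textbf{Output:} $\w_T$.
\end{minipage}}
\end{center}
The \emph{uniform} weights $\omega_\ell=1/N$ give the algorithm of \citet{Ge19}, up to rounding. We also use the \emph{two-sided} weights
\[
\omega_\ell=\frac1N+\frac1{h(\ell)}+\frac1{h(N+1-\ell)},\qquad h(j)=(j+1)\log^2(j+2),
\]
which give extra time to the first and last phases.

\section{Main results}\label{sec:main}

Section~\ref{sec:ls} treats least squares, Section~\ref{sec:sym} treats symmetric losses, and Section~\ref{sec:asym} shows what fails without symmetry.

\subsection{Dimension-free bias for least squares}\label{sec:ls}

\begin{theorem}\label{thm:ls}
Consider least squares under \eqref{eq:ls}, and run Algorithm 1 with $\gamma=1/(2R^2)$. With uniform weights,
\[
\E f(\w_T)-f(\ws)\lesssim\big(R^2\norm{\w_0-\ws}^2+\sigma^2d\big)\frac{\log T}{T}.
\]
With two-sided weights, the following bounds hold.
\begin{itemize}
\item \textbf{Smooth case:}
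\[
\E f(\w_T)-f(\ws)\lesssim\frac{R^2\norm{\w_0-\ws}^2}{T}+\frac{\sigma^2d\log T}{T}.
\]
\item \textbf{Strongly convex case:} If $\mu>0$,
\[
\E f(\w_T)-f(\ws)\lesssim\exp\Big(-\frac{T}{32\kappa}\Big)\big(f(\w_0)-f(\ws)\big)+\frac{\sigma^2d}{T}\min\{\log T,\ h(\log\kappa)\}.
\]
\end{itemize}
\end{theorem}

The first bound answers the question of \citet{Ge19}. The bias term in the smooth case is optimal among all algorithms. To see this, take $d=1$, $\epsilon=0$ and $w^*=w_0\pm B$, and let $x$ equal $R$ with probability $1/(2T)$ and $0$ otherwise. With probability at least $1/2$ the sample reveals nothing, so one of the two signs forces excess risk at least $R^2B^2/(8T)$.

In the strongly convex case, Proposition 3 of \citet{Ge19} obtains the variance factor $\log\kappa$ with a schedule built from $\mu$. Theorem~\ref{thm:ls} comes within a factor of order $(\log\log\kappa)^2$ of it using only $R^2$ and $T$, and forgets the initial error at a faster exponential rate for large $\kappa$.

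\subsection{Near optimality of Step Decay for symmetric losses}\label{sec:sym}

\begin{theorem}\label{thm:main}
Suppose that $\norm{\x}\le R$ and that (S1)--(S3) hold. Run Algorithm 1 with two-sided weights and any initial stepsize
\begin{equation}\label{eq:gamma}
0<\gamma\le\frac{1}{R^2\,(2+2^{12}\nu^2\log T)} .
\end{equation}
Then, for every $\w_0\in\R^d$,
\[
\E f(\w_T)-f(\ws)\lesssim\frac{\norm{\w_0-\ws}^2}{\gamma T}+\frac{\sigma^2d\log T}{T}.
\]
With uniform weights the bound holds after multiplying the first term by $\log T$ and the second by $(\log\log T)^2$.
\end{theorem}

The theorem has no problem-dependent burn-in time and no higher order terms. The initial point need not lie where the loss is close to quadratic. The class contains least squares with Gaussian noise, so the variance term is within a factor $\log T$ of the minimax rate. Substituting the parameters of the Huber example gives the following.

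\begin{corollary}\label{cor:huber}
Let $\phi$ be the Huber loss with threshold $\tau$, and let $\norm{\x}\le R$. Suppose that, given $\x$, the noise is symmetric and has a density between $p_0>0$ and $p_1$ on $[-2\tau,2\tau]$. With two-sided weights and equality in \eqref{eq:gamma},
\[
\E f(\w_T)-f(\ws)\lesssim\Big(1+\frac{p_1^2\log T}{\tau^4p_0^6}\Big)\frac{R^2\norm{\w_0-\ws}^2}{T}+\frac{d\log T}{p_0^2\,T}.
\]
\end{corollary}

For example, standard Cauchy noise and $\tau=1$ give the bound $(R^2\norm{\w_0-\ws}^2+d)\log T/T$. The least squares theory does not apply to this noise.

The proof of Theorem~\ref{thm:main} starts a fictitious run of SGD at $\ws$ at the beginning of each phase. The error of the run started in phase $\ell$ is an odd function of the Gaussian variables $z_t$, and it is $\sigma\sqrt{\gamma_\ell}$-Lipschitz on a set of high probability. It is therefore centered, with covariance $O(\gamma_\ell\sigma^2)\Id$. This step makes no expansion of the loss, which is how the condition number is avoided. The difference between two runs then behaves like noiseless SGD with a small \emph{relative} error in its gradients, and a Moreau envelope potential tolerates such errors. After $O(\log\log T)$ phases the relative error is small enough to linearize the differences, which yields a single logarithm in the variance.

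\subsection{Step Decay fails without symmetry}\label{sec:asym}

\begin{proposition}\label{prop:asym}
For every $T\ge256$ and $\gamma\in[1/T,1/4]$, there is a problem in dimension $d=2$ with $\norm{\x}^2\le2$ and minimizer $\ws$ that satisfies (S2) and (S3) with $\sigma=r=1$ and $a=1/2$, on which Algorithm 1 with two-sided weights and $\w_0=\ws$ has
\[
\E f(\w_T)-f(\ws)\gtrsim\gamma^4 .
\]
\end{proposition}

For large $T$ and equality in \eqref{eq:gamma}, this lower bound is of order $1/\log^4T$. With (S1), Theorem~\ref{thm:main} would give $\log T/T$.

\section{Conclusions and Discussion}\label{sec:conc}

The guarantee of \citet{Ge19} holds with no dimension factor in the bias, and it extends from the square loss to symmetric convex losses, including robust regression with heavy-tailed noise. We have not optimized the universal constants, and those given by our proofs are large. We do not know whether the $\log T$ in \eqref{eq:gamma} is needed. It also remains to extend Theorem~\ref{thm:main} to unbounded covariates and to discrete noise, which (S2) excludes.

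\appendix

\section{Preliminaries}

Throughout the appendix, $\gamma\le1/(2R^2)$ and the weights are uniform or two-sided. Let $\cF_t$ be generated by the first $t$ samples, including $z_1,\dots,z_t$ in the symmetric setting. Write
\[
I_\ell=\{t_{\ell-1}+1,\dots,t_\ell\},\qquad K_\ell=|I_\ell|,\qquad S_t=\frac1{R^2}+\sum_{s=t+1}^T\eta_s,\qquad F(\dl)=f(\ws+\dl)-f(\ws).
\]

\begin{lemma}[The schedule]\label{lem:sched}
For every $\ell$,
\[
K_\ell\ge\tfrac4{25}T\omega_\ell,\qquad S_{t_\ell}\ge\gamma_\ell K_\ell/8,\qquad \sum_{t\in I_\ell}\eta_t/S_t\le8 .
\]
With two-sided weights, $K_1\ge T/16$.
\end{lemma}
\begin{proof}
We have $\sum_{j\ge1}1/h(j)\le1/h(1)+\int_2^\infty\frac{ds}{s\log^2s}<2$, so $\Omega\le5$. Since $T\ge256$ implies $T\ge25N$, we get $T\omega_\ell/\Omega\ge5$. Hence $K_\ell$ lies between $\frac45$ and $\frac65$ times $T\omega_\ell/\Omega$. This proves the first claim, and also the last, because $h(1)<2.5$.

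For $j\ge1$ we have $1\le h(j+1)/h(j)\le h(2)/h(1)<2.4$. Thus $\omega_\ell\le2.4\,\omega_{\ell+1}$ and $K_\ell\le4K_{\ell+1}$. For $\ell<N$ this gives $S_{t_\ell}\ge\gamma_{\ell+1}K_{\ell+1}\ge\gamma_\ell K_\ell/8$. For $\ell=N$ we have $\gamma_NK_N\le2\gamma\le S_T$. The third claim follows because $S_t$ is decreasing.
\end{proof}

\begin{lemma}[Spectral sums]\label{lem:spec}
Let $0\preceq\A\preceq R^2\Id$ and $\PP_t=\prod_{s=t+1}^T(\Id-\eta_s\A)$. Then
\[
\norm{\A\PP_t}\le\frac1{S_t},\qquad W(\A):=\sum_{\ell=1}^N\gamma_\ell\tr(\A\PP_{t_\ell}^2)\lesssim\frac{dN}{T}.
\]
If the weights are two-sided, $\gamma=1/(2R^2)$ and $\A\succeq(R^2/\kappa)\Id$, then also $W(\A)\lesssim d\,h(\log\kappa)/T$.
\end{lemma}
\begin{proof}
Fix an eigenvalue $\lambda$ of $\A$. The corresponding eigenvalue of $\PP_t$ lies in $[0,e^{1-\lambda S_t}]$, which gives the first claim. By Lemma~\ref{lem:sched}, the contribution of $\lambda$ to $W(\A)$ is at most
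\[
\frac{e^2}{T}\sum_{\ell}y_\ell\,e^{-y_\ell\omega_\ell/25},\qquad y_\ell=T\gamma_\ell\lambda .
\]
The $y_\ell$ form a geometric sequence with ratio $1/2$, and $\sup_{y>0}\sum_{i\in\mathbb Z}2^iye^{-2^iy}<\infty$. So the sum over any set of indices on which $\omega_\ell\ge\omega$ is $\lesssim1/\omega$. Taking $\omega=1/N$ proves the second claim.

For the last claim, put $j=N+1-\ell$ and $J=\lceil2\log_2(4\kappa)\rceil$. The indices with $j\le J$ contribute $\lesssim h(J)\lesssim h(\log\kappa)$ to the sum. For $j>J$ we have $y_\ell\ge2^j/(4\kappa)\ge2^{j/2}$. Using $e^{-s}\le2/s^2$, the corresponding term is $\lesssim h(j)^22^{-j/2}$, and these terms have a bounded sum.
\end{proof}

The next lemma bounds the final iterate of noiseless SGD. It allows relative errors in the gradients, and an arbitrary jump at the end of each phase. For $S>0$, the Moreau envelope of $G$ is
\[
G_S(\dl)=\min_{\pp}\Big\{G(\pp)+\frac{\norm{\dl-\pp}^2}{2S}\Big\}.
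\]
If $G(0)=0$, then $G_S(\dl)\le\min\{G(\dl),\norm{\dl}^2/(2S)\}$.

\begin{lemma}[Forgetting under relative errors]\label{lem:forget}
Let $G\ge0$ be convex with $R^2$-Lipschitz gradient and $G(0)=0$. Fix $0\le k<N$ and numbers $\varrho_{k+1},\dots,\varrho_N\in[0,1/4]$ with sum at most $2$. Consider adapted, square integrable vectors such that, for all $\ell>k$, $t\in I_\ell$ and $\pp\in\R^d$,
\begin{align}
\dl_t&=\dl_{t-1}-\eta_t\gv_t+\mathbf 1\{t=t_\ell\}\,\bzeta_\ell,\nonumber\\
\ip{\E[\gv_t\mid\cF_{t-1}]}{\dl_{t-1}-\pp}&\ge(1-\varrho_\ell)G(\dl_{t-1})-(1+\varrho_\ell)G(\pp),\label{eq:first}\\
\E[\norm{\gv_t}^2\mid\cF_{t-1}]&\le\tfrac52R^2G(\dl_{t-1}).\label{eq:second}
\end{align}
Define $M$ by
\[
\sqrt M=\sqrt{\E G_{S_{t_k}}(\dl_{t_k})}+\sum_{\ell>k}\sqrt{\frac{\E\norm{\bzeta_\ell}^2}{\gamma_\ell K_\ell}} .
\]
Then
\[
\E G(\dl_T)\lesssim M\qquad\text{and}\qquad\sum_{t>t_k}\frac{\eta_t}{S_t}\,\E G(\dl_{t-1})\lesssim NM .
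\]
\end{lemma}
\begin{proof}
Put $M_t=\E G_{S_t}(\dl_t)$ and $M_t^-=\E G_{S_t}(\dl_{t-1}-\eta_t\gv_t)$. These agree unless $t$ ends a phase. Let $t\in I_\ell$ and $\beta_\ell=\varrho_\ell+\frac54\gamma_\ell R^2\le\frac78$. Let $\pp$ attain the minimum in $G_{S_{t-1}}(\dl_{t-1})$. It is $\cF_{t-1}$-measurable. Using it as a candidate in $G_{S_t}$, expanding the square, and applying \eqref{eq:first} and \eqref{eq:second}, we get
\[
M_t^-\le\E\Big[G(\pp)+\frac{\norm{\dl_{t-1}-\pp}^2}{2S_t}+\frac{\eta_t}{S_t}\Big((1+\varrho_\ell)G(\pp)-(1-\beta_\ell)G(\dl_{t-1})\Big)\Big].
\]
Since $\frac1{S_t}=\frac1{S_{t-1}}\big(1+\frac{\eta_t}{S_t}\big)$, it follows that
\begin{equation}\label{eq:onestep}
M_t^-\le M_{t-1}+\frac{\eta_t}{S_t}\Big((1+\varrho_\ell)M_{t-1}-(1-\beta_\ell)\,\E G(\dl_{t-1})\Big).
\end{equation}
As $\E G(\dl_{t-1})\ge M_{t-1}$, we obtain $M_t^-\le\big(1+(\varrho_\ell+\beta_\ell)\eta_t/S_t\big)M_{t-1}$. By Lemma~\ref{lem:sched}, the product of all these factors is at most $\exp\big(8\sum_\ell(\varrho_\ell+\beta_\ell)\big)$. This is bounded by a universal constant, because $\sum_\ell\varrho_\ell\le2$ and $\sum_\ell\gamma_\ell R^2\le1$.

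Next consider the jumps. Keeping the same candidate $\pp$ and using the triangle inequality gives
\[
\sqrt{G_S(\dl+\bzeta)}\le\sqrt{G_S(\dl)}+\norm{\bzeta}/\sqrt{2S}.
\]
By Minkowski's inequality and Lemma~\ref{lem:sched},
\[
\sqrt{M_{t_\ell}}\le\sqrt{M^-_{t_\ell}}+\sqrt{4\,\E\norm{\bzeta_\ell}^2/(\gamma_\ell K_\ell)} .
\]
Together with the previous paragraph, this shows that $M_t\lesssim M$ for all $t\ge t_k$.

Smoothness and $G\ge0$ imply $\norm{\nabla G}^2\le2R^2G$, and hence $G(\dl)\le2G(\pp)+R^2\norm{\dl-\pp}^2$ for all $\pp$. Since $S_T=1/R^2$, this says $G\le2G_{S_T}$, which proves the first claim.

For the second claim, sum \eqref{eq:onestep} over one phase:
\[
\frac18\sum_{t\in I_\ell}\frac{\eta_t}{S_t}\E G(\dl_{t-1})\le M_{t_{\ell-1}}+\frac54\sum_{t\in I_\ell}\frac{\eta_t}{S_t}M_{t-1}\lesssim M .
\]
There are at most $N$ phases.
\end{proof}

\section{Proofs of results in Section~\ref{sec:ls}}

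\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Here $F(\dl)=\frac12\norm{\dl}_\HH^2$. Also $\HH\preceq R^2\Id$, because $\HH^2\preceq\E[(\x\x^\top)^2]\preceq R^2\HH$. Write $\w_t-\ws=\bb_t+\ee_t$, where $\bb_0=\w_0-\ws$, $\ee_0=0$, and
\[
\bb_t=(\Id-\eta_t\x_t\x_t^\top)\bb_{t-1},\qquad \ee_t=(\Id-\eta_t\x_t\x_t^\top)\ee_{t-1}+\eta_t\epsilon_t\x_t .
\]
Then $F(\w_T-\ws)\le2F(\bb_T)+2F(\ee_T)$.

\textbf{Bias.} The vector $\gv_t=\x_t\x_t^\top\bb_{t-1}$ has conditional mean $\nabla F(\bb_{t-1})$ and conditional second moment at most $2R^2F(\bb_{t-1})$. So Lemma~\ref{lem:forget} applies with $G=F$, $\varrho_\ell=0$ and $\bzeta_\ell=0$. Taking $k=0$ and using $S_0\ge\gamma K_1$,
\begin{equation}\label{eq:bias1}
\E F(\bb_T)\lesssim\min\Big\{F(\bb_0),\ \frac{R^2\norm{\bb_0}^2}{K_1}\Big\}.
\end{equation}
Suppose now that $\mu>0$, and let $y=\gamma\mu K_1=K_1/(2\kappa)$. By \eqref{eq:ls},
\[
\E\norm{\bb_t}^2\le\E\norm{\bb_{t-1}}^2-\eta_t\E\norm{\bb_{t-1}}_\HH^2\le(1-\eta_t\mu)\,\E\norm{\bb_{t-1}}^2 .
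\]
Hence $\E\norm{\bb_{t_1}}^2\le2e^{-y}F(\bb_0)/\mu$. Lemma~\ref{lem:forget} with $k=1$, together with $S_{t_1}\ge\gamma K_1/8$, gives $\E F(\bb_T)\lesssim e^{-y}F(\bb_0)/y$. Using this for $y\ge1$ and \eqref{eq:bias1} for $y<1$,
\begin{equation}\label{eq:bias2}
\E F(\bb_T)\lesssim e^{-K_1/(2\kappa)}F(\bb_0).
\end{equation}

\textbf{Variance.} We repeat the reduction to additive noise used by \citet{Ge19}. Let $\V_t=\E[\ee_t\ee_t^\top]$. Since $\ee_{t-1}$ is centered and independent of the $t$-th sample,
\[
\V_t\preceq\E[(\Id-\eta_t\x\x^\top)\V_{t-1}(\Id-\eta_t\x\x^\top)]+\eta_t^2\sigma^2\HH .
\]
If $\V_{t-1}\preceq\gamma\sigma^2\Id$, the right side is at most $\gamma\sigma^2(\Id-\eta_t\HH)+\eta_t^2\sigma^2\HH\preceq\gamma\sigma^2\Id$. So $\V_t\preceq\gamma\sigma^2\Id$ for all $t$, and $\E[(\x^\top\V_t\x)\x\x^\top]\preceq\sigma^2\HH$. Therefore
\[
\V_t\preceq(\Id-\eta_t\HH)\V_{t-1}(\Id-\eta_t\HH)+2\eta_t^2\sigma^2\HH .
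\]
Unroll this recursion, with $\PP_t$ as in Lemma~\ref{lem:spec} for $\A=\HH$. Within each phase use $\sum_{j\ge0}s^2(1-s)^{2j}\le s$ for $s\in[0,1]$. This gives
\begin{equation}\label{eq:var}
\E F(\ee_T)\le\sigma^2\sum_t\eta_t^2\tr(\HH^2\PP_t^2)\le\sigma^2W(\HH).
\end{equation}
The theorem follows from \eqref{eq:bias1}--\eqref{eq:var} and Lemma~\ref{lem:spec}, since $K_1\gtrsim T/N$ for uniform weights and $K_1\ge T/16$ for two-sided weights.
\end{proof}

\section{Proofs of results in Section~\ref{sec:sym}}

In Sections~\ref{app:lemmas} and~\ref{app:mainproof} we assume $\norm{\x}\le R$, (S1)--(S3) and \eqref{eq:gamma}. The function $g_\x(\cdot,z)$ is nondecreasing and $1$-Lipschitz. By (S1), $g_\x(-u,-z)=-g_\x(u,z)$, and then (S2) gives $|g_\x(0,z)|\le\sigma|z|$. So $\psi_\x$ is odd, nondecreasing and $1$-Lipschitz, and $a\le a_\x\le1$. Put $\Psi_\x(v)=\int_0^v\psi_\x\in[0,v^2/2]$. By Fubini's theorem,
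\[
F(\dl)=\E\,\Psi_\x(\ip{\x}{\dl}).
\]
Thus $F$ is convex and nonnegative, and its gradient is $R^2$-Lipschitz. We abbreviate $g_t(u)=g_{\x_t}(u,z_t)$.

\subsection{Two lemmas}\label{app:lemmas}

The first lemma shows that a small shift of the base point causes only a small relative error, at every distance from the optimum.

\begin{lemma}[Shifts]\label{lem:shift}
Let $|u|\le ar/16$. For all $\x$ and all $v\in\R$,
\begin{itemize}
\item[(i)] $|\psi_\x(u+v)-\psi_\x(u)-\psi_\x(v)|\le\frac{4|u|}{ar}\,|\psi_\x(v)|$;
\item[(ii)] $\E_z\big(g_\x(u+v,z)-g_\x(u,z)\big)^2\le\frac52\Psi_\x(v)$;
\item[(iii)] $\Psi_\x(u+v)\le4\Psi_\x(v)+6a_\x u^2$.
\end{itemize}
\end{lemma}
\begin{proof}
We drop the subscript $\x$ from $g,\psi,\Psi$. By (S3), $\psi'\ge a/2$ on $[-r/2,r/2]$.

(i) If $|v|\le r/2$, the left side equals $|\int_0^v(\psi'(u+s)-\psi'(s))\,ds|\le a|u||v|/r$, while $|\psi(v)|\ge a|v|/2$. If $|v|>r/2$, then $|\psi(v)|\ge ar/4$. In that case the left side is at most $|u|$, because $\psi(u+v)-\psi(v)$ and $\psi(u)$ both lie between $0$ and $u$. This proves (i). Integrating it gives
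\begin{equation}\label{eq:breg}
\int_0^v\big(\psi(u+s)-\psi(u)\big)\,ds\le\tfrac54\Psi(v).
\end{equation}

(ii) The function $k(s)=g(u+s,z)-g(u,z)$ vanishes at $0$ and has $0\le k'\le1$ almost everywhere. So $k(v)^2=2\int_0^vkk'\le2\int_0^vk$. Take expectations and use \eqref{eq:breg}.

(iii) By \eqref{eq:breg}, $\Psi(u+v)\le\Psi(u)+|\psi(u)v|+\frac54\Psi(v)$. We have $\Psi(u)\le u\psi(u)\le2a_\x u^2$ by (S3). If $|v|\le2|u|$, then $|\psi(u)v|\le4a_\x u^2$. Otherwise $|\psi(u)v|\le|v|\,\psi(|v|/2)\le2\Psi(v)$.
\end{proof}

For each $\ell$, let $\ee^\ell_t$ be the error of SGD started from $\ws$ at time $t_{\ell-1}$, with the same samples and stepsizes as the actual run:
\[
\ee^\ell_{t_{\ell-1}}=0,\qquad \ee^\ell_t=\ee^\ell_{t-1}-\eta_t\,g_t(\ip{\x_t}{\ee^\ell_{t-1}})\,\x_t\quad(t_{\ell-1}<t\le T).
\]
Let $\bxi_\ell=\ee^\ell_{t_\ell}$. The vectors $\bxi_\ell$ depend on disjoint sets of samples, so they are independent. Put
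\[
r_\ell=4\sigma R\sqrt{\gamma_\ell\log T},\qquad\rho_\ell=\frac{4r_\ell}{ar}.
\]
By \eqref{eq:gamma}, $r_\ell\le ar/16$ and $\rho_\ell\le\frac14\,2^{-(\ell-1)/2}$. Let $\x_{T+1}$ be an independent test point, and define the event
\[
\cG=\big\{\,|\ip{\x_{t+1}}{\ee^\ell_t}|\le r_\ell\ \text{ for all }\ell\text{ and all }t_{\ell-1}\le t\le T\,\big\}.
\]

Outside $\cG$ a crude bound will suffice. For any run of SGD, the error satisfies $\ee_t=(\Id-\eta_tc_t\x_t\x_t^\top)\ee_{t-1}-\eta_tg_t(0)\x_t$ for some $c_t\in[0,1]$. Let $Z=\sum_{t\le T}|z_t|$, so that $\E Z^4\le3T^4$. Then, for any event $\mathcal E$,
\begin{equation}\label{eq:crude}
\norm{\ee_t}\le\norm{\ee_{t-1}}+\eta_t\sigma R|z_t|,\qquad\E[\mathbf 1_{\mathcal E}Z^2]\le T^2\sqrt{3\,\Prob(\mathcal E)} .
\end{equation}

We use the Gaussian Poincar\'e and concentration inequalities \citep[Theorems 3.20 and 5.6]{BLM13}. If $\zz$ is a standard Gaussian vector and $\chi$ is $\Lambda$-Lipschitz with $\E\chi(\zz)=0$, they state that
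\begin{equation}\label{eq:gauss}
\E\chi(\zz)^2\le\Lambda^2,\qquad\Prob(|\chi(\zz)|>s)\le2e^{-s^2/(2\Lambda^2)}\quad(s>0).
\end{equation}

\begin{lemma}[Runs started at the optimum]\label{lem:conc}
We have $\Prob(\cG^c)\le2T^{-6}$. For every $\ell$, $\E\bxi_\ell=0$ and $\E[\bxi_\ell\bxi_\ell^\top]\preceq2\gamma_\ell\sigma^2\Id$.
\end{lemma}
\begin{proof}
Fix $\ell$ and condition on $\x_1,\dots,\x_{T+1}$. Regard $\ee_t=\ee_t^\ell$ as a function of $\zz=(z_1,\dots,z_T)$. By induction and (S1) this function is odd, so $\E\bxi_\ell=0$. Define the symmetric sets
\[
\mathcal A_t=\{\zz:\ |\ip{\x_{s+1}}{\ee_s(\zz)}|\le r_\ell\ \text{ for all }t_{\ell-1}\le s<t\}.
\]
Take $\zz,\zz'\in\mathcal A_t$ with $t\le T$. For $t_{\ell-1}<s\le t$, let $\Delta\ee_s$ and $\Delta g_s$ denote the differences of $\ee_s$ and of $g_s(\ip{\x_s}{\ee_{s-1}})$ between the two runs. Since $r_\ell\le r$, condition (S2) applies at each such step. With $\eta_sR^2\le1$ it gives
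\begin{align*}
\norm{\Delta\ee_s}^2&\le\norm{\Delta\ee_{s-1}}^2+\eta_s\big((\Delta g_s)^2-2\Delta g_s\ip{\x_s}{\Delta\ee_{s-1}}\big)\\
&\le\norm{\Delta\ee_{s-1}}^2+\gamma_\ell\sigma^2(z_s-z_s')^2 .
\end{align*}
Hence $\ee_t$ is $\sigma\sqrt{\gamma_\ell}$-Lipschitz on $\mathcal A_t$.

For a fixed vector $\qq$, extend $\ip{\qq}{\ee_t}$ from $\mathcal A_t$ to a function $\chi_0$ on $\R^T$ with Lipschitz constant $\sigma\sqrt{\gamma_\ell}\norm{\qq}$ (McShane's extension). Set $\chi(\zz)=\frac12(\chi_0(\zz)-\chi_0(-\zz))$. This function obeys the same Lipschitz bound and has mean zero. It still equals $\ip{\qq}{\ee_t}$ on $\mathcal A_t$, because $\mathcal A_t$ is symmetric and $\ee_t$ is odd.

Taking $\qq=\x_{t+1}$ in \eqref{eq:gauss} gives $\Prob(\mathcal A_t\setminus\mathcal A_{t+1})\le2T^{-8}$. Since $\mathcal A_{t_{\ell-1}+1}=\R^T$, we get $\Prob(\mathcal A_{T+1}^c)\le2T^{-7}$. A union bound over $\ell$ proves the first claim.

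Finally, for a unit vector $\qq$, apply \eqref{eq:gauss} on $\mathcal A_{t_\ell}$ and \eqref{eq:crude} on its complement:
\[
\E\ip{\qq}{\bxi_\ell}^2\le\gamma_\ell\sigma^2+\gamma_\ell^2\sigma^2R^2\,T^2\sqrt{6T^{-7}}\le2\gamma_\ell\sigma^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:mainproof}

Let $m=\min\{N-1,\lceil4\log_2N\rceil\}$. Either $m=N-1$ or $2^{-m}\le N^{-4}$. In both cases
\begin{equation}\label{eq:rhosum}
\sum_{\ell\le m}\rho_\ell\le1,\qquad(N-m)\rho_{m+1}\le\tfrac14 .
\end{equation}
Let $[u]_s$ denote the projection of $u$ onto $[-s,s]$. We construct two adapted processes $\bb_t$ and $\dl_t$ with $\w_T-\ws=\bb_T+\dl_T$ on $\cG$. Their definitions include truncations, so we never need to condition on $\cG$.

\medskip\noindent\textbf{Step 1: the initial error and the first $m$ phases.} For $t\in I_\ell$, put $\bar\ell=\min\{\ell,m+1\}$ and $u_t=[\ip{\x_t}{\ee^{\bar\ell}_{t-1}}]_{r_{\bar\ell}}$. Define $\bb_0=\w_0-\ws$ and
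\[
\bb_t=\bb_{t-1}-\eta_t\gv_t+\mathbf 1\{t=t_\ell,\ \ell\le m\}\,\bxi_\ell,\qquad
\gv_t=\big(g_t(u_t+\ip{\x_t}{\bb_{t-1}})-g_t(u_t)\big)\x_t .
\]
On $\cG$ the projections are inactive. Induction on $t$ then shows that $\w_t-\ws=\bb_t+\ee_t^{\bar\ell}$ for $t_{\ell-1}\le t<t_\ell$. Indeed, at the end of a phase $\ell\le m$ the vector $\ee^\ell_{t_\ell}=\bxi_\ell$ is moved into $\bb$, and the next run starts from zero. At the final time we get
\begin{equation}\label{eq:split}
\w_T-\ws=\bb_T+\ee_T^{m+1}\qquad\text{on }\cG .
\end{equation}

We check the hypotheses of Lemma~\ref{lem:forget} with $G=F$, $k=0$ and $\varrho_\ell=\rho_{\bar\ell}$. The sum of the $\varrho_\ell$ is at most $2$ by \eqref{eq:rhosum}. The numbers $u_t$ and $v=\ip{\x_t}{\bb_{t-1}}$ are determined by $\cF_{t-1}$ and $\x_t$. So Lemma~\ref{lem:shift}(i) gives
\[
\E[\gv_t\mid\cF_{t-1},\x_t]=(1+\theta)\,\psi_{\x_t}(v)\,\x_t\quad\text{for some }|\theta|\le\varrho_\ell .
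\]
Since $\Psi_{\x_t}$ is convex and nonnegative, for every $\pp$,
\begin{equation}\label{eq:convex}
(1+\theta)\,\psi_{\x_t}(v)\,(v-\ip{\x_t}{\pp})\ge(1-\varrho_\ell)\Psi_{\x_t}(v)-(1+\varrho_\ell)\Psi_{\x_t}(\ip{\x_t}{\pp}).
\end{equation}
Averaging over $\x_t$ gives \eqref{eq:first}, and Lemma~\ref{lem:shift}(ii) gives \eqref{eq:second}. Lemma~\ref{lem:conc} gives $\E\norm{\bxi_\ell}^2\le2\gamma_\ell\sigma^2d$. Hence
\begin{equation}\label{eq:step1}
\E F(\bb_T)\lesssim\frac{\norm{\w_0-\ws}^2}{\gamma K_1}+\sigma^2d\Big(\sum_{\ell\le m}K_\ell^{-1/2}\Big)^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: the remaining phases.} Let $\A=\E[a_\x\x\x^\top]\preceq R^2\Id$ and $\rho=\rho_{m+1}$. Set $\dl_{t_m}=0$. For $\ell>m$ and $t\in I_\ell$, put $\tilde u_t=[\ip{\x_t}{\ee^\ell_{t-1}}]_{r_{m+1}}$ and $v_t=\ip{\x_t}{\dl_{t-1}}$, and define
\[
\dl_t=\dl_{t-1}-\eta_tD_t\x_t+\mathbf 1\{t=t_\ell\}\,\bxi_\ell,\qquad
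D_t=\begin{cases}g_t(\tilde u_t+v_t)-g_t(\tilde u_t)&\text{if }|v_t|\le2r_{m+1},\\ a_{\x_t}v_t&\text{otherwise.}\end{cases}
\]
On $\cG$, induction shows that $\dl_t=\ee^{m+1}_t-\ee^\ell_t$ for $t_{\ell-1}\le t<t_\ell$. Indeed, this identity forces $|v_{t+1}|\le2r_{m+1}$, so the first case applies at the next step. After the last jump,
\begin{equation}\label{eq:split2}
\dl_T=\ee_T^{m+1}\qquad\text{on }\cG .
\end{equation}

On $[-3r_{m+1},3r_{m+1}]\subset[-r,r]$, condition (S3) gives $|\psi_\x'-a_\x|\le3ar_{m+1}/r\le\rho a_\x$. So in both cases of the definition of $D_t$,
\begin{equation}\label{eq:lin}
\E[D_t\mid\cF_{t-1},\x_t]=(1+\theta_t)\,a_{\x_t}v_t,\qquad|\theta_t|\le\rho .
\end{equation}
In both cases we also have $D_t^2\le D_tv_t$, and therefore
\begin{equation}\label{eq:lin2}
\E[\norm{D_t\x_t}^2\mid\cF_{t-1}]\le\tfrac54R^2\norm{\dl_{t-1}}_\A^2 .
\end{equation}
Thus Lemma~\ref{lem:forget} applies with $G=\frac12\norm{\cdot}_\A^2$, $k=m$ and $\varrho_\ell=\rho$. Condition \eqref{eq:second} is \eqref{eq:lin2}, and \eqref{eq:first} follows from \eqref{eq:lin} as in \eqref{eq:convex}, with $a_\x v^2/2$ in place of $\Psi_\x(v)$. Since $K_\ell\gtrsim T/N$, the lemma has $M\lesssim N^3\sigma^2d/T$. Its second conclusion gives the preliminary estimate
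\begin{equation}\label{eq:U}
U:=\sum_{t>t_m}\frac{\eta_t}{S_t}\,\E\norm{\dl_{t-1}}_\A^2\lesssim\frac{N^4\sigma^2d}{T}.
\end{equation}

We now linearize. Write $D_t\x_t=\A\dl_{t-1}+\cc_t+\nn_t$, where
\[
\cc_t=\E[\theta_ta_{\x_t}v_t\x_t\mid\cF_{t-1}],\qquad\nn_t=D_t\x_t-\E[D_t\x_t\mid\cF_{t-1}].
\]
With $\PP_t$ as in Lemma~\ref{lem:spec},
\begin{equation}\label{eq:duhamel}
\dl_T=\sum_{\ell>m}\PP_{t_\ell}\bxi_\ell-\sum_{t>t_m}\eta_t\PP_t\cc_t-\sum_{t>t_m}\eta_t\PP_t\nn_t .
\end{equation}
We bound the three sums in turn.

The $\bxi_\ell$ are independent and centered, so Lemmas~\ref{lem:conc} and~\ref{lem:spec} give
\[
\E\Big\|\sum_{\ell>m}\PP_{t_\ell}\bxi_\ell\Big\|_\A^2\le2\sigma^2W(\A)\lesssim\frac{N\sigma^2d}{T}.
\]

By the Cauchy--Schwarz inequality, $|\ip{\qq}{\cc_t}|\le\rho\norm{\qq}_\A\norm{\dl_{t-1}}_\A$ for every $\qq$. Taking $\qq=\PP_t\A^{1/2}\qq'$ and maximizing over unit vectors $\qq'$ gives
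\[
\norm{\PP_t\cc_t}_\A\le\rho\norm{\A\PP_t}\,\norm{\dl_{t-1}}_\A\le\rho\norm{\dl_{t-1}}_\A/S_t .
\]
Applying Cauchy--Schwarz again, with $\sum_t\eta_t/S_t\le8N$,
\[
\E\Big\|\sum_{t>t_m}\eta_t\PP_t\cc_t\Big\|_\A^2\le8N\rho^2U\lesssim2^{-m}NU .
\]

The $\nn_t$ are martingale differences, and $\norm{\A\PP_t^2}\le1/S_t$. By \eqref{eq:lin2},
\[
\E\Big\|\sum_{t>t_m}\eta_t\PP_t\nn_t\Big\|_\A^2\le\sum_{t>t_m}\frac{\eta_t^2}{S_t}\,\E\norm{\nn_t}^2\le\tfrac54\gamma_{m+1}R^2U\lesssim2^{-m}U .
\]

If $m=N-1$, then $\dl_t=0$ for all $t<T$, so $U=0$. Otherwise $2^{-m}\le N^{-4}$, and \eqref{eq:U} gives $2^{-m}NU\lesssim N\sigma^2d/T$. In both cases \eqref{eq:duhamel} yields
\begin{equation}\label{eq:step2}
\E\norm{\dl_T}_\A^2\lesssim\frac{N\sigma^2d}{T}.
\end{equation}

\medskip\noindent\textbf{Step 3: conclusion.} The expected excess risk equals $\E Y$, where $Y=\Psi_{\x_{T+1}}(\ip{\x_{T+1}}{\w_T-\ws})$. On $\cG$, equations \eqref{eq:split} and \eqref{eq:split2} give $\w_T-\ws=\bb_T+\dl_T$ and $|\ip{\x_{T+1}}{\dl_T}|\le r_{m+1}\le ar/16$. Apply Lemma~\ref{lem:shift}(iii), and then drop the indicator. Since $\x_{T+1}$ is independent of $(\bb_T,\dl_T)$,
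\[
\E[\mathbf 1_\cG Y]\le4\,\E F(\bb_T)+6\,\E\norm{\dl_T}_\A^2 .
\]
By \eqref{eq:crude} we always have $Y\le R^2\norm{\w_0-\ws}^2+\gamma^2R^4\sigma^2Z^2$. With $\Prob(\cG^c)\le2T^{-6}$ this gives
\[
\E[\mathbf 1_{\cG^c}Y]\lesssim\frac{R^2\norm{\w_0-\ws}^2}{T^6}+\frac{\sigma^2}{T}.
\]
Combining these bounds with \eqref{eq:step1} and \eqref{eq:step2},
\[
\E f(\w_T)-f(\ws)\lesssim\frac{\norm{\w_0-\ws}^2}{\gamma K_1}+\sigma^2d\Big(\sum_{\ell\le m}K_\ell^{-1/2}\Big)^2+\frac{N\sigma^2d}{T}.
\]
For two-sided weights, $K_1\ge T/16$ and $K_\ell\gtrsim T/h(\ell)$. Since $m\lesssim\log N$, the squared sum is $\lesssim m^2h(m)/T\lesssim N/T$. For uniform weights, $K_\ell\gtrsim T/N$ and the squared sum is $\lesssim m^2N/T$. This proves both statements. \qed

\subsection{The examples and Corollary~\ref{cor:huber}}\label{app:examples}

Condition (S2) holds whenever $Q_\x$ is $\sigma$-Lipschitz. Indeed, $\phi'$ is nondecreasing and $1$-Lipschitz, so
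\begin{equation}\label{eq:lipS2}
\Delta^2\le\Delta\,\big(u-u'-Q_\x(z)+Q_\x(z')\big)\le\Delta\,(u-u')+\tfrac12\Delta^2+\tfrac12\sigma^2(z-z')^2 .
\end{equation}

\textbf{Gaussian noise.} Take $Q_\x(z)=\sigma z$, so that (S1) and (S2) hold. Let $p$ be the noise density. Then $\psi'=\phi''*p$, so $a=\E\phi''(\epsilon)>0$ and $|\psi''|\le\int|p'|\le1/\sigma$. Hence (S3) holds with $r=a\sigma$, and $\nu=a^{-2}$.

\textbf{Huber loss.} Let $q_\x$ be the conditional quantile function of the noise, and $\Phi$ the standard Gaussian distribution function. Put $Q_\x(z)=q_\x(\Phi(z))$ for $z\ge0$, and extend it to an odd function. By symmetry $Q_\x(z)$ has the law of the noise, and (S1) holds.

For $s<s'$, the open interval between $q_\x(s)$ and $q_\x(s')$ has probability at most $s'-s$. The lower bound on the density therefore makes $[Q_\x]_{2\tau}$ a $(1/p_0)$-Lipschitz function. For $|u|\le\tau$ we have $\phi'(u-Q_\x(z))=\phi'(u-[Q_\x(z)]_{2\tau})$. So \eqref{eq:lipS2} gives (S2) with $\sigma=1/p_0$ and any $r\le\tau$.

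On $[-\tau,\tau]$, the derivative $\psi_\x'(u)=\Prob(|u-\epsilon|\le\tau\mid\x)$ is $p_1$-Lipschitz, and $\psi_\x'(0)\ge2\tau p_0$. Hence (S3) holds with $a=2\tau p_0$ and $r=\tau p_0/p_1$. This gives $\nu=p_1/(2\tau^2p_0^3)$, and Corollary~\ref{cor:huber} follows from Theorem~\ref{thm:main}. \qed

\section{Proofs of results in Section~\ref{sec:asym}}

\begin{proof}[Proof of Proposition~\ref{prop:asym}]
Let $\phi(v)=v^2/2$ for $v\ge0$ and $\phi(v)=v^2/4$ for $v<0$. Let $\epsilon=z+c_0$, where $c_0$ is the unique number with $\E\phi'(-z-c_0)=0$. Then $\psi(0)=0$, so $\ws$ minimizes $f$. Let $\x=(\varsigma,s)$, where $\varsigma$ is a uniform random sign and $s=(2\gamma T)^{-1/2}\le1$.

Condition (S2) holds with $\sigma=1$ by \eqref{eq:lipS2}. We have $\psi'(u)=\frac12+\frac12\Phi(u-c_0)$, so $\psi'\ge\frac12$ and $0<\psi''\le\frac15$. This gives (S3) with $a=\frac12$ and $r=1$. Put $a_0=\psi'(0)$. Since $\psi$ is convex and $\psi''$ is bounded away from zero on $[-1,1]$, there is a universal $c>0$ with
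\[
\psi(u)\ge a_0u+c\min\{u^2,1\}\qquad\text{for all }u .
\]

Let $\beta_t$ be $s$ times the second coordinate of $\w_t-\ws$, and let $u_t=\ip{\x_t}{\w_{t-1}-\ws}$. Then $\E u_t=\E\beta_{t-1}$, and
\begin{equation}\label{eq:drift}
\E\beta_t=\E\beta_{t-1}-\eta_ts^2\,\E\psi(u_t)\le(1-a_0\eta_ts^2)\,\E\beta_{t-1}-c\,\eta_ts^2\,\E\min\{u_t^2,1\}.
\end{equation}
For $2\le t\le K_1$,
\[
u_t=\ip{\x_t}{\w_{t-2}-\ws}-\gamma\ip{\x_t}{\x_{t-1}}\,\phi'(u_{t-1}-z_{t-1}-c_0).
\]
Condition on $\cF_{t-2}$, $\x_{t-1}$ and $\x_t$. With probability $1/2$ we have $\x_t=\x_{t-1}$, and then $u_t$ is an increasing function of $z_{t-1}$ with slope at least $\gamma/2$. In that case the event $|u_t|\le\gamma/2$ confines $z_{t-1}$ to an interval of length at most $2$, which has probability less than $0.7$. Hence $\E\min\{u_t^2,1\}\gtrsim\gamma^2$ for these $t$.

Unroll \eqref{eq:drift}, using $\beta_0=0$ and $\prod_t(1-a_0\eta_ts^2)\ge1-T\gamma s^2=\frac12$. Since $K_1\ge T/16$,
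\[
-\E\beta_T\gtrsim(K_1-1)\,\gamma^3s^2\gtrsim\gamma^2 .
\]
Finally, $\psi'\ge\frac12$ gives $F(\dl)\ge\frac14\norm{\dl}_\HH^2$. Therefore $\E f(\w_T)-f(\ws)\ge\frac14(\E\beta_T)^2\gtrsim\gamma^4$.
\end{proof}

\end{document}
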